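# Rounds versus Bits in Distributed Dictionary Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how interaction can be traded for shared data in distributed *Dictionary Learning (DL)* with elastic-net regularization. To reach stationarity error $\varepsilon$, the standard guarantees ask either for $\varepsilon^{-2}$ exchanges of gradients or for $\varepsilon^{-2}$ pooled data columns. We design a scheme in which only the *product* of these two numbers is $\varepsilon^{-2}$. In $R$ rounds it sends $\max\{1/(R\varepsilon^2),1/\varepsilon\}$ bits, up to logarithms and factors polynomial in the dictionary size and the number of agents. We then prove that this trade-off is optimal for every $R$, up to an arbitrarily small loss in the exponent. The converse holds for arbitrary randomized protocols, already with two agents, data of polylogarithmic dimension, and overcomplete dictionaries.

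## I. Introduction

Dictionary learning looks for a set of atoms in which each column of a data matrix has a sparse expansion. With data $\mathbf S\in\mathbb R^{M\times N}$, dictionary $\mathbf D\in\mathbb R^{M\times K}$ and codes $\mathbf X\in\mathbb R^{K\times N}$, its elastic-net form is

$$\min_{\mathbf D\in\mathcal D,\ \mathbf X}\ \tfrac12\|\mathbf S-\mathbf D\mathbf X\|_F^2+\lambda\|\mathbf X\|_{1,1}+\mu\|\mathbf X\|_F^2,\tag{P1}$$

where $\mathcal D$ is the set of matrices whose columns have norm at most one.

When the columns of $\mathbf S$ are scattered over a network, two routes are available. The agents can keep their data and exchange dictionary-sized messages. This is the route of the D²L algorithm of Daneshmand, Scutari and Facchinei [1], of its extension [2], and of the diffusion scheme [3]. Alternatively, they can pool a random sample of columns once and work on the sample. For a stationarity error $\varepsilon$ per column, the usual analyses charge order $\varepsilon^{-2}$ on both routes: that many exchanges for gradient descent, that many columns for sampling. The design in [1] is motivated by the cost of moving data, while its performance is measured in message exchanges. This raises a question: *at what rate can one resource be converted into the other, and is some mixture cheaper than both extremes?*

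We are not aware of an earlier answer. The lower bounds of order $\varepsilon^{-2}$ in [4], [5] concern first-order methods on general smooth functions. They were recently extended to fixed dimension [6], [7], but they still count oracle calls and do not constrain agents that may describe their data. The bit lower bounds in [8] concern convex problems and global minimization. The closest result in our model is [9], which embeds a hard line-following problem in a potential function and obtains polynomial, non-matching bounds for equilibria of potential games.

Our main contribution is the optimal trade-off. With $R$ rounds, the number of bits needed is governed by

$$\Psi\triangleq\frac1{\bar R\,\varepsilon^2}=\max\Big\{\frac1{R\varepsilon^2},\frac1\varepsilon\Big\},\qquad \bar R\triangleq\min\{R,1/\varepsilon\}.$$

Thus $R$ rounds divide the cost of sampling by $R$ until it reaches $1/\varepsilon$, and further interaction does not improve the exponent. The upper bound combines two known devices: i) a gradient-corrected surrogate built on a sample, as in [10], [11]; and ii) a warm start by coarse global minimization, as in [12], [13]. Most of the work is in the converse.

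Sec. II fixes the model. Sec. III presents the algorithm and the two theorems, and Sec. IV concludes. The proofs are in the appendices.

## II. Problem Description

There are $I$ agents, and agent $i$ holds the block $\mathbf S_i$ of $\mathbf S=[\mathbf S_1,\dots,\mathbf S_I]$. The block sizes are public. Eliminating the private codes and dividing by $N$ turns (P1) into

$$\min_{\mathbf D\in\mathcal D}F(\mathbf D)\triangleq\frac1N\sum_{s\in\mathbf S}\ell(s,\mathbf D),\qquad \ell(s,\mathbf D)\triangleq\min_x\tfrac12\|s-\mathbf Dx\|^2+\lambda\|x\|_1+\mu\|x\|^2.\tag{P2}$$

**Assumption A (on the data).** *Every column of $\mathbf S$ has norm at most one. The parameters $\lambda\in(0,1)$ and $\mu>0$ are fixed.*

All constants may depend on $\lambda$ and $\mu$. For $\lambda\ge1$ every optimal code would vanish. Dictionaries and their gradients are measured in the Frobenius norm.

**Solution concept.** Given a public initial dictionary $\mathbf D^0\in\mathcal D$, we call $\mathbf D\in\mathcal D$ an *$\varepsilon$-solution* if

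$$\operatorname{dist}\big(-\nabla F(\mathbf D),N_{\mathcal D}(\mathbf D)\big)\le\varepsilon\quad\text{and}\quad F(\mathbf D)\le F(\mathbf D^0)+\varepsilon,\tag{1}$$

where $N_{\mathcal D}$ is the normal cone. Some condition of the second kind is indispensable, because $\mathbf D=\mathbf 0$ is stationary for every data set. Any descent method meets it.

**Communication model.** In each *round*, every agent may broadcast a message computed from its data, earlier messages and public random coins. Local computation is free. As usual, messages are self-delimiting, so silence carries no information and each round costs at least one bit. At the end all agents output the dictionary. The cost is the worst-case total number of bits.

## III. Algorithmic Design

Gradient descent needs a number of steps proportional to the initial optimality gap times the curvature of the linearized part of the objective. A single shared sample can shrink both factors. Fix a parameter $\delta\in[\varepsilon/2,1]$.

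**Step 1: Sampling and warm start.** The public coins select

$$b=\big\lceil CM^2K^4\delta^{-2}\log(2MK/\varepsilon)\big\rceil$$

columns uniformly and independently, where $C$ is a large constant. Their owners broadcast them, rounded toward zero to $O(\log(2MK/\varepsilon))$ bits per entry. Let $\widehat F$ be the average loss on this sample and $\widehat{\mathbf D}$ a global minimizer of $\widehat F$ on $\mathcal D$. Ties are broken by a public rule throughout.

**Step 2: Gradient correction.** Only the difference $E\triangleq F-\widehat F$ is now unknown, so only $E$ is linearized. At the iterate $\mathbf D^\nu$, the agents broadcast their rounded shares of $\nabla F(\mathbf D^\nu)$. They obtain a matrix $\boldsymbol\Pi^\nu$ with $\|\boldsymbol\Pi^\nu-\nabla E(\mathbf D^\nu)\|\le\delta\varepsilon$, and compute

$$\mathbf D^{\nu+1}\in\operatorname*{argmin}_{\mathbf D\in\mathcal D}\ \widehat F(\mathbf D)+\langle\boldsymbol\Pi^\nu,\mathbf D-\mathbf D^\nu\rangle+2\delta\|\mathbf D-\mathbf D^\nu\|^2.\tag{2}$$

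> **Algorithm 1: Distributed DL with a shared sample**
>
> **Initialize:** $\delta=\varepsilon\max\{1/2,\sqrt{\bar R}/40\}$.
>
> `S1.` Share the sample and compute $\widehat{\mathbf D}$. If $\bar R<400$, output $\widehat{\mathbf D}$ and `STOP`.
>
> `S2.` In one round, evaluate $F(\mathbf D^0)$ and $F(\widehat{\mathbf D})$ within $\varepsilon/4$. Let $\mathbf D^1$ be the point with the smaller estimate, and set $\nu=1$.
>
> `S3.` Compute $\boldsymbol\Pi^\nu$, and then $\mathbf D^{\nu+1}$ by (2).
>
> `S4.` If $\|\mathbf D^{\nu+1}-\mathbf D^\nu\|\le\varepsilon/(10\delta)$, output $\mathbf D^{\nu+1}$ and `STOP`. Otherwise increase $\nu$ and go to `S3`.

### A. Optimality of Algorithm 1

**Theorem 1.** *Let Assumption A hold, $\varepsilon\in(0,1)$ and $R\ge1$. With probability at least $0.9$, Algorithm 1 returns an $\varepsilon$-solution within $\bar R$ rounds. Halted after $\bar R$ rounds, it sends*

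$$O\Big(\big(M^3K^4\,\Psi+IMK\bar R\big)\log^2(2IMK/\varepsilon)\Big)\ \text{bits}.$$

**Theorem 2.** *For every $\eta\in(0,1)$ there are $C_\eta,\varepsilon_\eta>0$ with the following property. For all $\varepsilon\le\varepsilon_\eta$ and $R\ge1$ there is a dimension $M\le\log^{C_\eta}(1/\varepsilon)$ such that, for every $1\le K\le M^2$, a suitable $\mathbf D^0$, and every $N\ge\Psi$:*

*(i) if two agents hold $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ columns, any $R$-round protocol that returns an $\varepsilon$-solution with probability at least $2/3$ on all data satisfying Assumption A sends at least $\Psi^{1-\eta}$ bits;*

*(ii) this remains true if the second condition in (1) is relaxed to $F(\mathbf D)\le F(\mathbf D^0)+\varepsilon^\eta$.*

Since $\bar R\le\Psi$, Algorithm 1 sends $\Psi\cdot\operatorname{polylog}(1/\varepsilon)$ bits on the instances of Theorem 2. The two results therefore determine the exponent for every round budget. It is $2$ for one round, $3/2$ for $\varepsilon^{-1/2}$ rounds, and $1$ for $\varepsilon^{-1}$ or more rounds.

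### B. Discussion

**The exchange rate:** Suppose a scheme shares $b$ columns and performs $R\le\varepsilon^{-\kappa}$ exchanges of dictionary-sized messages, with fixed $\kappa<1$ and logarithmic precision. Then $bR=\varepsilon^{-2}$ is sufficient and, up to the losses above, necessary. Theorem 2 puts no restriction on the content of the messages, so it also covers sketches, compressed gradients and tracking variables.

**Networks:** On a time-varying network that is strongly connected over windows of bounded length, as assumed in [1], a broadcast round is implemented by flooding for $I-1$ windows. Theorem 2 applies to the traffic across any cut that splits the columns evenly.

**Origin of the exponent:** Informally, a table of $n$ bits can be written into the average loss of about $n$ columns with amplitude $n^{-1/2}$. A chain of $T$ dependent look-ups can be folded into a bounded smooth function whose slope stays above about $T^{-1/2}$ until the chain ends. At accuracy $(nT)^{-1/2}$, the agents must then either spend $T$ rounds or send $n$ bits.

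**Borrowed tools:** The folding is in the spirit of Whitney's example [14] and of the constructions in [5]–[7]. We store the chain by expander-based hashing [15]–[17] and split it between the agents by lifting [18]. Enforcing intermediate computations through auxiliary variables follows [9], [19]. Sampling squared hinges from a Fourier representation follows [20]. The difficulty specific to (P1) is that data columns produce only positive combinations of hinges, with a fixed threshold, on a sphere.

**Limitations:** Algorithm 1 solves nonconvex sampled problems globally, so Theorem 1 says nothing about running time. Theorem 2 is a worst-case statement. We have not optimized the dependence on $M$, $K$ or $I$.

## IV. Conclusions

We determined the trade-off between rounds and bits in distributed elastic-net DL. Mixing shared data with gradient corrections lowers the cost from $\varepsilon^{-2}$ to $\varepsilon^{-1}$, and no protocol has a better exponent for any number of rounds. Whether the same trade-off is attainable with efficient local computation remains open.

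## Appendix A: Proof of Theorem 1

The optimal code $x$ satisfies $\|x\|_1\le1/(2\lambda)$. By $2\mu$-strong convexity it is $O(\sqrt K)$-Lipschitz in $(s,\mathbf D)$. Danskin's theorem gives $\nabla_{\mathbf D}\ell=-(s-\mathbf Dx)x^T$. Hence $\ell$ and $\nabla_{\mathbf D}\ell$ are bounded by $L$ and are $L$-Lipschitz in $(s,\mathbf D)$, for some $1\le L=O(K)$.

**Lemma 1.** *With probability at least $0.9$, for all $\mathbf D,\mathbf D'\in\mathcal D$,*

$$|E(\mathbf D)|\le\delta,\qquad\|\nabla E(\mathbf D)\|\le\delta,\qquad\|\nabla E(\mathbf D)-\nabla E(\mathbf D')\|\le\delta(\|\mathbf D-\mathbf D'\|+\varepsilon).$$

*Proof.* Take a net of $\mathcal D$ of mesh $\delta\varepsilon/(16L)$ and log-cardinality $O(MK\log(2MK/\varepsilon))$. At net points, apply Hoeffding's inequality with deviation $\delta/(2\sqrt{MK})$ to $\ell$, to the entries of $\nabla\ell$, and to the entries of $(\nabla\ell(s,\mathbf D)-\nabla\ell(s,\mathbf D'))/\|\mathbf D-\mathbf D'\|$. All are bounded by $L$. A union bound gives the three estimates on the net for the unrounded sample, with right-hand sides $\delta/2$, $\delta/2$ and $\delta\|\mathbf D-\mathbf D'\|/2$. Leaving the net, and rounding the columns to within the mesh, adds at most $\delta\varepsilon/2$. ∎

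Assume this event. Then $F(\widehat{\mathbf D})\le\min F+2\delta$, and the stationarity residual of $\widehat{\mathbf D}$ is at most $\delta$. If $\bar R<400$, then $\delta=\varepsilon/2$ and $\widehat{\mathbf D}$ is an $\varepsilon$-solution.

Otherwise $\varepsilon/2\le\delta\le1/40$, and $F(\mathbf D^1)\le\min\{F(\mathbf D^0)+\varepsilon/2,\ \min F+3\delta\}$. Put $t=\|\mathbf D^{\nu+1}-\mathbf D^\nu\|$. Comparing the values of (2) at the two iterates and integrating the last bound of Lemma 1 gives

$$F(\mathbf D^{\nu+1})-F(\mathbf D^\nu)\le-\tfrac32\delta t^2+2\delta\varepsilon t.$$

If the test in `S4` fails, then $t>\varepsilon/(10\delta)\ge4\varepsilon$, so $F$ drops by at least $\delta t^2\ge\varepsilon^2/(100\delta)$. This happens at most $300\delta^2/\varepsilon^2$ times. The number of rounds is thus at most $3+3\bar R/16\le\bar R$.

The last step raises $F$ by at most $\delta\varepsilon^2\le\varepsilon/2$. By the optimality condition of (2), its residual is at most $4\delta t+\delta(t+\varepsilon)+\delta\varepsilon\le\varepsilon$. So (1) holds. Finally $\delta^{-2}=O(\Psi)$, and each round after the first carries $O(IMK)$ numbers of $O(\log(2IMK/\varepsilon))$ bits. ∎

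## Appendix B: Proof of Theorem 2

It suffices to prove (ii). Suppose that a protocol sends fewer than $\Psi^{1-\eta}$ bits, and put

$$n=\lceil\Psi^{1-\eta}\rceil,\qquad\beta=\eta/4,\qquad Y=n^{1+\beta},\qquad B=\lceil3^{1/\beta}\rceil,\qquad A=3B.$$

Asymptotics are for $\varepsilon\to0$, hence $n\to\infty$. Constants may depend on $\eta$, and "polylog" means $\log^{O(1)}n$.

The protocol uses at most $R_0=\min\{R,n\}\le\bar R$ rounds. Let $J$ be minimal with $T\triangleq B+\dots+B^J\ge2R_0+3$, so that $T=O(R_0)$. Since $\varepsilon^{-2}=\Psi\bar R$ and $\Psi\ge n^{1+\eta}$,

$$N\ge n^{1+\eta},\qquad\varepsilon=O\big(n^{-\eta/2}(nT)^{-1/2}\big),\qquad A^J\le T^{1+\beta}=O(Tn^\beta).\tag{3}$$

We define a hard chain problem (Step 1), turn it into a smooth problem (Steps 2–3), realize that problem by data (Steps 4–5), and decode the protocol's output (Step 6).

### Step 1: A hidden chain

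Number the non-root nodes of the complete $B$-ary tree of depth $J$ by $1,\dots,T$ in post-order. Name each node by its string of child indices, padded to a fixed length of $O(\log n)$ bits. The key $k_t$ of node $t$ is its name followed by $4\lceil\log_2n\rceil$ secret bits. The secret bits of $k_1$ are zero. Let $m=\Theta(\log n)$ be the key length. We use two published results.

**Fact 1** (linear lossless condensers; [16], [17, Thm. 9]). *There are linear maps $h_1,\dots,h_\Delta:\mathbb F_2^m\to\mathbb F_2^p$, with $\Delta$ polylog and $2^p\le Y\cdot\mathrm{polylog}$, such that the sets $\Gamma(k)=\{(i,h_i(k)):i\le\Delta\}$ satisfy $|\bigcup_{k\in X}\Gamma(k)|\ge\frac78\Delta|X|$ whenever $|X|\le4(n+T)$.*

**Fact 2** (lifting; [18, Thm. 5.1] with the inner-product gadget). *Let each bit of $z\in\{0,1\}^{n'}$ be the inner product modulo 2 of two strings of length $b'=\lceil C\log n'\rceil$, one held by each agent, where $C$ is a large absolute constant. Consider a public-coin protocol with $q\le2b'n'$ bits and $r$ alternating messages. There is a randomized algorithm that makes $O(q/b'+1)$ queries to $z$ in $r$ parallel rounds and samples, within total variation $o(1)$, the transcript on uniformly random inputs consistent with $z$.*

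Let the table $z$ assign a word of $\mathbb F_2^{3m}$ to each *cell* in $[\Delta]\times\mathbb F_2^p$, and put $\mathrm{Dec}(k)=\sum_{c\in\Gamma(k)}z_c$. Call $z$ *valid* if, for some keys as above and with $k_{T+1}=0$,

$$\mathrm{Dec}(k_t)=(0^{2m},k_{t+1}),\qquad t=1,\dots,T,\tag{4}$$

and $\mathrm{Dec}(k)$ begins with $0^{2m}$ for no other $k\in\mathbb F_2^m$. The agents hold shares of $z$ as in Fact 2.

**Lemma 2.** *No protocol with $n+m$ bits and $T-2$ alternating messages announces $k_T$ with probability at least $2/3$ for all shares of valid tables.*

*Proof.* Call $k$ *heavy* for a set $\mathcal Q$ of cells if $|\Gamma(k)\cap\mathcal Q|\ge\Delta/2$. For $X$ as in Fact 1, at least $\frac34\Delta|X|$ cells lie in exactly one $\Gamma(k)$, $k\in X$. If $X$ is nonempty and has no heavy key, one such cell is outside $\mathcal Q$. Therefore:

(★) The linear forms $\mathrm{Dec}(k)$ of any $T+1$ or fewer non-heavy keys are independent modulo the cells in $\mathcal Q$.

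If instead all keys of $X$ are heavy, then $\frac78\Delta|X|\le|\mathcal Q|+\frac12\Delta|X|$. So a set of at most $n+\Delta T$ cells has at most $3(n+T)$ heavy keys.

Draw the secret bits of $k_2,\dots,k_T$ uniformly, and then draw $z$ uniformly subject to (4). By (★) with $\mathcal Q=\emptyset$ and a union bound, $z$ is valid with probability at least $1-2^{-m}$. By Fact 2, it suffices to show that a deterministic algorithm reading $n$ cells in $T-2$ rounds finds $k_T$ with probability $o(1)$.

Let it also read $\Gamma(\text{output})$ in round $T-1$. Let it further read $\Gamma(k_t)$ in each round $t$, which reveals $k_{t+1}$. Denote by $\mathcal Q_t$ the cells read in the first $t$ rounds, so $|\mathcal Q_t|\le n+\Delta T$. Let $\mathcal G_t$ be the event that none of $k_{t+1},\dots,k_T$ is heavy for $\mathcal Q_t$. The event $\mathcal G_0$ always holds.

The view after $t$ rounds determines $k_1,\dots,k_{t+1}$ and $\mathcal Q_{t+1}$. By (★), a given view has the same probability under all choices of $k_{t+2},\dots,k_T$ compatible with $\mathcal G_t$. Given the view and $\mathcal G_t$, these keys are therefore uniform subject to being non-heavy for $\mathcal Q_t$. Each is heavy for $\mathcal Q_{t+1}$ with probability $O(n^{-3})$. Hence $\mathcal G_{T-1}$ fails with probability $O(T^2n^{-3})=o(1)$. On $\mathcal G_{T-1}$ the output is heavy and $k_T$ is not. ∎

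### Step 2: A multiscale counter

Fix a valid table and regard keys as vectors in $\{\pm1\}^m$. Introduce *registers* $u_{j,i}\in[-4,4]^m$ for $j\le J$ and $i\le B$. A node $w$ of depth $j$ that is the $i$-th child of its parent uses the register $u_w\triangleq u_{j,i}$.

Fix smooth nonincreasing functions $\psi,\chi:\mathbb R\to[0,1]$ such that:

- $\psi=1$ on $(-\infty,\frac1{16}]$ and $\psi=0$ on $[\frac18,\infty)$;
- $\chi'\le-1$ on $[\frac1{16},\frac18]$ and $\chi=0$ on $[\frac14,\infty)$.

Put

$$\rho_w=\|u_w-k_w\|^2,\qquad\psi_w=\psi(\rho_w),\qquad\chi_w=\chi(\rho_w),\qquad\pi_w=1-\frac{\rho_w}{25m}\in[0,1].$$

For a leaf $v$ set $H_v=0$ and $E_v=1$. For a node $v$ with children $w_1,\dots,w_B$ set $E_v=\prod_i\psi_{w_i}$ and

$$H_v=\frac1A\sum_{i=1}^B\Big(\prod_{i'<i}\psi_{w_{i'}}\Big)\Big[\chi_{w_i}+2\psi_{w_i}+(1-\psi_{w_i})(H_{w_i}+E_{w_i}\pi_{w_i})\Big].\tag{5}$$

By induction $0\le H_v\le1$. Consequently (5) is nondecreasing in each $\psi_{w_i}$. Let $H=H_{\rm root}$.

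**Lemma 3.** *If $\operatorname{sign}(u_{1,B})\ne k_T$, then some node $w$, of depth $j$, satisfies*

$$\langle\nabla_{u_w}H,\,k_w-u_w\rangle\ge A^{-j}/(200m).$$

*Proof.* Node $T$ is the last child of the root and has $\rho_T\ge1$. Move from the root to its first child with $\rho>\frac1{16}$. While the current node has $\rho>\frac18$ and has a child with $\rho>\frac1{16}$, move to the first such child. Let $w$ be the final node, $j$ its depth and $v$ its parent.

Every node on this path before $w$ has $\psi=0$, and all elder siblings of path nodes have $\psi=1$. As a function of $u_w$ alone, therefore,

$$H=\text{const}+A^{1-j}(H_v+E_v\pi_v),$$

with $\pi_{\rm root}=0$. This depends only on $\rho_w$. Monotonicity in $\psi_w$ gives

$$-\frac{\partial H}{\partial\rho_w}\ge A^{-j}\Big(-\chi'(\rho_w)+\frac{(1-\psi_w)E_w}{25m}\Big)\ge\frac{A^{-j}}{25m},$$

because either $\rho_w\in(\frac1{16},\frac18]$, or $\psi_w=0$ and $E_w=1$. Multiply by $2\rho_w\ge\frac18$. ∎

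Unrolling (5) yields $H=\sum_jA^{-j}H^{(j)}$, where

$$H^{(j)}=\sum_{\operatorname{depth}(w)=j}U_w\big[\chi_w+2\psi_w+(1-\psi_w)E_w\pi_w\big].\tag{6}$$

Here $U_w$ is the product of $\psi_v$ over the elder siblings $v$ of $w$ and of its ancestors, times the product of $1-\psi_v$ over the proper non-root ancestors $v$ of $w$. Thus $H^{(j)}$ involves only registers of depth at most $j+1$.

### Step 3: Splitting the counter between the agents

Neither agent knows $H$. We first compute each $H^{(j)}$ by a smooth circuit with public wiring and two kinds of gates.

An *ordinary gate* is a public smooth function of at most two inputs. It is bounded by 2, and its derivatives of each fixed order are polylog on $[-5,5]^2$.

A *table gate* extends a function $\mathsf a:\{0,1\}^p\to\{\pm1\}$ known to one agent:

$$f(t)=\sum_{i\in\{0,1\}^p}\mathsf a(i)\prod_{l=1}^pq(t_l-i_l),\qquad q(t)=\cos^{2p}(\pi t/2).\tag{7}$$

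Since $q(t)+q(t-1)\le1$, we have $|f|\le1$, and the first two derivatives of $f$ are polylog.

Call a register $u$ *clean* if all its entries have modulus at least $\frac12$. Apply to each entry a smooth function that equals the sign outside $(-\frac12,\frac12)$, and arithmetize Boolean operations by products and complements. For a clean register this computes $k=\operatorname{sign}(u)$, the parities $h_i(k)$, both agents' shares of those cells (by table gates), and $\mathrm{Dec}(k)$. By validity, it determines whether $k$ is the key of a node, which node that is, and the next key.

Next let $\hat\rho(u)=\sum_l\vartheta(u_l)$, where $\vartheta$ is smooth, equals $(|t|-1)^2$ for $|t|\ge\frac12$, and is at least $\frac14$ elsewhere. Then

$$\psi_w=\psi(\hat\rho(u_w))\cdot\mathbf 1[\operatorname{sign}(u_w)=k_w],$$

and likewise for $\chi_w$. If the register is not clean, the first factor vanishes, so the value computed for the second is irrelevant.

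The sum (6) can now be indexed by registers. The term $U_w(\chi_w+2\psi_w)$ vanishes unless $u_w$ is clean and holds $k_w$. For $w\ne1$, the product $U_wE_w$ contains the factor $\psi_{w-1}$. So the remaining term vanishes unless $u_{w-1}$ is clean and holds $k_{w-1}$, and then $\mathrm{Dec}$ supplies the key $k_w$ needed for $\pi_w$. For $w=1$ the key is public.

Hence (6) is a sum of $O(BJ)$ products of $O(BJ)$ factors. The factors are selected by comparisons and successor operations on names of $O(\log n)$ bits. The resulting circuit has polylog size and depth $O(\log\log n)$. After scaling all values into $[-1,1]$ and smoothly clipping the ordinary gates, $H^{(j)}$ is $\kappa_0$ times its output, with $\kappa_0$ polylog.

Give each gate $g$, with gate function $f_g$, its own variable $y_g$. Let $y$ collect all register entries and gate variables. Write $j(i)$ for the *depth* of $y_i$, where gates of circuit $j$ have depth $j$. Define

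$$G_j(y)=\kappa_0\,y_{{\rm out}(j)}-\Theta\sum_{g\text{ in circuit }j}\big(y_g-f_g(y)\big)^2,\qquad G=\sum_jA^{-j}G_j.$$

**Lemma 4.** *There are public $\Theta=n^{o(1)}$ and $\zeta=n^{-o(1)}\le1$ with the following properties.*

*(a) Suppose $\|y\|_\infty\le4$ and $|A^{j(i)}\partial_iG(y)-\nu_i|\le8A\zeta$ for all $i$, where $\nu_iy_i\ge0$, and $\nu_i=0$ whenever $|y_i|\le\frac52$. Then $\operatorname{sign}(u_{1,B})=k_T$.*

*(b) On the box $\|y\|_\infty\le4$, $G_j$ is within $\zeta$ in value and gradient of $\widetilde G_j=\widetilde G_j^1+\widetilde G_j^2$. Here $\widetilde G_j^\iota$ is a trigonometric polynomial in the same variables, known to agent $\iota$. Its frequencies have norm at most $n^{o(1)}$, and the moduli of its coefficients sum to at most $\sqrt Y\,n^{o(1)}$.*

*Proof.* (a) Put $p_g=2\Theta(y_g-f_g(y))$. The hypothesis for gate $g$ reads

$$p_g+\nu_g=\kappa_0\mathbf 1[g\text{ is the output}]+\sum_{g'}p_{g'}\,\partial_gf_{g'}(y)+O(\zeta).\tag{8}$$

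If $\nu_g\ne0$, it has the sign of $p_g$, since $|f_g|\le2$. Backward induction through the circuit gives $|p_g|\le Q_0$, where $Q_0=\exp(O((\log\log n)^2))$ does not depend on $\Theta$ or $\zeta$. For $\Theta\ge Q_0$ we get $|y_g|\le\frac52$, so $\nu_g=0$.

Forward induction shows that each $y_g$ is within $Q_0^{O(1)}/\Theta$ of the true value of its gate on input $u$. Now (8) is the chain-rule recursion of the circuit, with errors of this order and of order $\zeta$. A second backward induction gives

$$\nabla_uG_j=\sum_gp_g\nabla_uf_g=\nabla H^{(j)}(u)+O\big(Q_0^{O(1)}(\zeta+1/\Theta)\big).$$

A register of depth $j$ enters only those $G_l$ with $l\ge j-1$, and $\sum_{l\ge j-1}A^{j-l}\le2A$. Take $\Theta=1/\zeta$ to be a large constant power of $mQ_0$. Then $|A^{j(i)}\partial_iH-\nu_i|\le10^{-4}m^{-2}$ for every register entry. Since $\nu_i(\pm1-y_i)\le0$, every node $w$ of depth $j$ has

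$$A^j\langle\nabla_{u_w}H,k_w-u_w\rangle\le1/(2000m).$$

Lemma 3 gives the claim.

(b) Assign each table penalty to the owner of the table, and all other terms to agent 1. Each ordinary penalty, and each of the functions $y_g$ and $y_g^2$, is smooth in at most three variables with polylog derivatives. Cutting it off, extending it periodically and truncating its Fourier series gives any $C^1$ accuracy $n^{-o(1)}$ on the box, with frequencies and coefficient sum $n^{o(1)}$.

A table penalty equals $y_g^2-2y_gf+f^2$, so it remains to bound the coefficient sums of $f$ and $f^2$. Coefficient sums are submultiplicative. Write $q(t)=\sum_{|k|\le p}c_ke^{\mathrm i\pi kt}$. The $c_k$ are nonnegative. The even-indexed and the odd-indexed ones each sum to $\frac12$, because $q(0)=1$ and $q(1)=0$. The coefficient sum of (7) is therefore

$$2^{-p}\sum_{k\in\{0,1\}^p}\Big|\sum_i\mathsf a(i)(-1)^{\langle k,i\rangle}\Big|\le2^{p/2}\le\sqrt Y\cdot\mathrm{polylog},$$

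by Cauchy–Schwarz and Parseval.

In $f^2$, the diagonal terms add up to $\prod_l(q(t_l)^2+q(t_l-1)^2)$, which has coefficient sum 1. Each of the fewer than $4^p$ other terms contains a factor $q(t)q(t-1)=4^{-p}\sin^{2p}(\pi t)$. So $f^2$ has coefficient sum at most 2. ∎

### Step 4: Positive combinations of hinges

Let $M=1+J+\dim y$. It is polylog, and $M\ge m\to\infty$. For $k\le M$ put

$$\mathfrak B=\{(a,v)\in\mathbb R\times\mathbb R^k:|a|\le1,\ \|v\|\le1\}.$$

A *ridge sum* is a finite sum $\sum_l\varphi_l(a+\langle w_l,v\rangle)$ with $\|w_l\|\le1$. Its *weight* is $\sum_l\|\varphi_l\|_{C^3[-2,2]}$. A *network* is a function

$$\text{quadratic polynomial}+\int(a+\langle w,v\rangle-t)_+^2\,d\nu(w,t),$$

where $\nu$ is a nonnegative measure on $\{\|w\|\le1\}\times[-2,2]$. Its *size* is the mass of $\nu$ plus the norms of the linear part and of the Hessian of the polynomial. Its gradient is $O(\text{size})(1+|a|+\|v\|)$ everywhere.

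**Lemma 5.** *Let $f$ be a ridge sum of weight at most $V/2$, let $\theta\in[0,1]$ and $0<|c|\le M^{-5}$, and put $P(t)=(k+1-3\theta)t^3+\frac3{2c}t^2$. For large $M$, the function*

$$f(a,v)+VP\big(a+c(\theta a^2+\|v\|^2)\big)-\tfrac{3V}{2c}a^2\tag{9}$$

*agrees on $\mathfrak B$ with a network of size $O(MV)$. If $f=0$, the network uses only $M^{O(1)}$ directions $w$.*

*Proof.* Expanding $P$ shows that (9) equals

$$f+Vc\,P_0+V\big((k+1)a^3+3a\|v\|^2\big),$$

where $P_0$ is a polynomial of degree at most 6 whose coefficients have moduli summing to $O(M^4)$. Each monomial involves at most six coordinates of $v$. In those coordinates and $a$, the powers $(a+\langle w,v\rangle)^l$ with $\|w\|\le1$ span the homogeneous polynomials of degree $l$. So each monomial is a ridge sum with $O(1)$ terms and weight $O(1)$. Hence $f+VcP_0$ is a ridge sum whose terms have weights $V_l$ with $\sum_lV_l\le V$.

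Define

$$C_w=\tfrac12\sum_\pm(a\pm\langle w,v\rangle)^3=a^3+3a\langle w,v\rangle^2.$$

Diagonalize $V\mathbf I-\sum_lV_lw_lw_l^T=V\sum_{i=1}^kw_i'w_i'^T$, where $\|w_i'\|\le1$. Then

$$V\big((k+1)a^3+3a\|v\|^2\big)=\sum_lV_lC_{w_l}+V\sum_iC_{w_i'}+\Big(V-\sum_lV_l\Big)C_0.$$

Combine each $\varphi_l(t)$ with the term $V_lt^3/2$ in its own direction. This writes (9) as a ridge sum of weight $O(MV)$ in which every term has nonnegative third derivative on $[-2,2]$. Taylor's formula at $-2$ with integral remainder gives the network. ∎

### Step 5: The data

Choose unit vectors $e_1,\dots,e_K\in\mathbb R^M$ with $|\langle e_k,e_l\rangle|\le0.1$ for $k\ne l$. Random vectors work, since $K\le M^2$. Set $\mathbf D^0=[e_1,\dots,e_K]$, $e=e_1$ and $\sigma=\min\{1.05\lambda,(1+\lambda)/2\}$.

Write an atom as $d=(1+\tau)e+Mx$ with $x\in e^\perp\cong\mathbb R^{M-1}$. On the unit hemisphere around $e$,

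$$2\tau+\tau^2+M^2\|x\|^2=0,\qquad\tfrac12M^2\|x\|^2\le-\tau\le M^2\|x\|^2.\tag{10}$$

For $w\in e^\perp$ with $\|w\|\le2$ and for $|t|\le M^{-2}$, the *hinge column* $s=\lambda(e+w/M)/(1+t)$ satisfies

$$(\langle s,d\rangle-\lambda)_+^2=\frac{\lambda^2}{(1+t)^2}(\tau+\langle w,x\rangle-t)_+^2,\qquad\|s\|\le\lambda+O(M^{-2}).\tag{11}$$

**The signal.** Label the coordinates of $x$ as $\xi_1,\dots,\xi_J$, together with one coordinate $x_i$ for each variable $y_i$. Put $r_j=M^{-19}A^{-j/2}$ and

$$a_j=\frac{\tau+\xi_j}{r_j},\qquad y_i=\frac{x_i}{r_{j(i)}},\qquad v_j=\frac1M\big(y_i:j(i)\le j+1\big).$$

For a network in $(a_j,v_j)$, each hinge multiplied by $r_j^2$ has the form in (11). Indeed, its slope in $x$ is at most $\sqrt{1+A/M^2}$ and its threshold has modulus at most $2r_j$.

Let $Q=n^{o(1)}\ge1$ bound $|\widetilde G_j|$, $\|\nabla\widetilde G_j\|$ and $\|\nabla G_j\|$ on the box, as well as $M$ times the norm of every frequency. By the product formula for cosines, $\cos(Qa)\,\widetilde G_j^\iota(Mv)$ is a ridge sum of weight at most $V/2$, for a public $V=\sqrt Y\,n^{o(1)}$. Agent $\iota$ applies Lemma 5 to it with $\theta=0$ and $c=-\zeta/(M^9Q^2)$.

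Multiply this network by $Zr_j^2$, with $Z$ chosen below. By (11), its hinge part becomes the integral of $(\langle s,d\rangle-\lambda)_+^2$ against a measure on hinge columns of mass $O(ZMV)$. Replace that measure by independent samples of unit weight, as many as its mass rounded up. Hinge gradients are bounded and Lipschitz on $\mathfrak B$. By Hoeffding's inequality on a net, some outcome changes the gradient of the unscaled network on $\mathfrak B$ by at most $M^{O(1)}\sqrt{V\log(ZV)/Z}$. The agent fixes such an outcome.

Choose a public $Z=\sqrt Y\,n^{o(1)}$ so that this error is at most $\zeta/2$ and

$$\zeta Zr_J\ge M^{C}\omega,\qquad\omega\triangleq\sqrt{n/T}=\Omega(1),\tag{12}$$

for a large constant $C$. This is possible by (3).

Let $\mathcal N_j$ be the sum of the two sampled networks. Then $\|\nabla\mathcal N_j\|\le V_1(1+|a|+\|v\|)$ everywhere, for some $V_1=\Theta(MV)$. Put $\Lambda=M^2V_1$ and $\Lambda_1=3V/|c|$, so that $\Lambda_1\ge M^5\Lambda$. On $\mathfrak B$,

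$$\mathcal N_j-\Lambda_1a^2=\cos(Qa)\widetilde G_j+2VP(a+c\|v\|^2)+\mathrm{err}_j,\qquad\|\nabla\mathrm{err}_j\|\le\zeta.\tag{13}$$

Writing $t_-=\max\{-t,0\}$, define

$$\phi_j=\mathcal N_j(a_j,v_j)-\Lambda_1a_j^2-\Lambda\sum_{i:\,j(i)=j}\sum_\pm(Ma_j+3\pm y_i)_-^2,\qquad\Phi=Z\sum_jr_j^2\phi_j.$$

We call the terms of the double sum *walls*. Since $-t_-^2=t_+^2-t^2$, they too are networks. Assigning the public terms to agent 1 splits $\Phi=\Phi^1+\Phi^2$ between the agents.

**The background.** The quadratic parts of the networks will be supplied by a heavy cluster of columns. We must keep that cluster from pulling the atom toward $e$. Let $W=\lceil M^{10}Z\Lambda_1\rceil=Yn^{o(1)}$ and $r=M^{-9}$. Define

$$\mathcal B=W(\sigma(1+\tau)-\lambda)^2+\kappa W\sum_{l=1}^{M-1}\sum_\pm(\tau+r^2\pm x_l)_+^2+\Phi_0,$$

where $l$ runs over all coordinates of $x$, and $\kappa$ and $\Phi_0$ are chosen as follows.

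With the positive parts removed, the first two terms are, by (10), a quadratic polynomial in $\tau$ on the sphere. Its linear coefficient is

$$W\big[2\sigma(\sigma-\lambda)+4\kappa((M-1)r^2-M^{-2})\big].$$

Choose $\kappa=(\frac12+o(1))\sigma(\sigma-\lambda)M^2$ to make this zero. What remains is $\text{const}+\gamma W\tau^2$, with $0<\gamma=O(M^3)$.

Now apply Lemma 5 with $f=0$, $a=\tau/r$, $v=x/r$ and $\theta=M^{-2}$, and with $rM^2/2$ and $\gamma WrM^2/3$ in the roles of $c$ and $V$. The argument of $P$ is then $(\|d\|^2-1)/(2r)$. Let $\Phi_0$ be $r^2$ times the resulting network, whose size is $O(W/M^3)$. On the hemisphere, $\Phi_0=-\gamma W\tau^2$ whenever $\|x\|\le r$.

We claim that, on the part of the sphere where $|\tau|\le(\sigma-\lambda)/(2\sigma)$,

$$\mathcal B(d)\le\mathcal B(e),\qquad\mathcal B(d)=\mathcal B(e)\ \text{ if }\|x\|\le r^2/2,\qquad\mathcal B(d)\le\mathcal B(e)-Wr^2\ \text{ if }\|x\|\ge r.\tag{14}$$

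For $\|x\|\le r$ this follows from $t_+^2\le t^2$, and from the fact that all the displayed hinges are active when $\|x\|\le r^2/2$.

For $\|x\|\ge r$ we have $\tau+r^2\le0$. The second term of $\mathcal B$ is then at most $\kappa W\|x\|^2\le(1+o(1))\sigma(\sigma-\lambda)W|\tau|$. The first term is below its value at $e$ by at least $\frac32\sigma(\sigma-\lambda)W|\tau|$. Finally,

$$\Phi_0(d)-\Phi_0(e)=O(W/M^3)(r+|\tau|+\|x\|)^2=o(W\|x\|^2).$$

Together with (10), this proves (14).

**The columns.** Write the sum of the polynomial parts of $\Phi^\iota$ and $\Phi_0$ as $d^T\mathbf Ud+\langle g,d\rangle+\text{const}$. Here $\|\mathbf U\|_2$ and $\|g\|$ are $O(W/M^3)$. Put

$$\bar s=\sigma e-\frac g{2\lambda W},\qquad\boldsymbol\Sigma=\sigma^2ee^T-\bar s\bar s^T+\frac{\mathbf U}W+\kappa'\mathbf I,$$

with $\kappa'=O(M^{-3})$ chosen to make $\boldsymbol\Sigma$ positive semidefinite. The *anchors* are the $2M$ points $\bar s\pm\sqrt M\,(\text{a column of }\boldsymbol\Sigma^{1/2})$, each with weight $W/(2M)$. They lie within $O(1/M)$ of $\sigma e$. The weighted sum of $(\langle s,d\rangle-\lambda)^2$ over them is

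$$W(\sigma(1+\tau)-\lambda)^2+d^T\mathbf Ud+\langle g,d\rangle+W\kappa'\|d\|^2.$$

In the region of (14), every anchor has $\langle s,d\rangle>\lambda$. There, up to a constant, $\mathcal B+\Phi^\iota$ is the integral of $(\langle s,d\rangle-\lambda)_+^2$ against a nonnegative measure on anchors and hinge columns.

Apart from the samples already drawn, this measure is supported on $M^{O(1)}$ points and radial segments. On each, replace it by an integer-valued measure whose distribution function differs by less than one. The integrand and its gradient in $d$ are bounded and Lipschitz in $s$. By integration by parts, each replacement changes the value and the gradient by $O(1)$.

Agent $\iota$ takes the resulting columns, which depend only on its own share of the table. The columns of both agents form *cluster 1*. It has $2W+O(M)$ anchor columns and $O(M^3W)$ hinge columns. In the region of (14),

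$$f_1(d)\triangleq\sum_{s\in\text{cluster 1}}(\langle s,d\rangle-\lambda)_+^2=\text{const}+2\mathcal B(d)+\Phi(d)+\mathcal R(d),\qquad|\mathcal R|,\|\nabla\mathcal R\|\le M^{O(1)}.\tag{15}$$

For $k=2,\dots,K$, agent 1 also takes *cluster $k$*, which consists of $2W$ copies of $\sigma e_k$.

Each agent now has at most $N_0=Yn^{o(1)}\le N/2$ columns, all of norm at most one. It repeats them $\lfloor N/(2N_0)\rfloor$ times and pads with zero columns. The agents run the protocol on these data.

### Step 6: Decoding the output

Define the *gain* of a column as $\frac12\|s\|^2-\ell(s,\mathbf D)$. Let $\mathcal F$ be the total gain of one copy of the data. Then $F$ is a constant minus a multiple of $\mathcal F$, with multiplier at least $1/(4N_0)$. By (3), a successful output $\mathbf D$ satisfies

$$\operatorname{dist}\big(\nabla\mathcal F(\mathbf D),N_{\mathcal D}(\mathbf D)\big)\le4N_0\varepsilon\le\omega,\qquad\mathcal F(\mathbf D^0)-\mathcal F(\mathbf D)\le4N_0\varepsilon^\eta=o(Z\Lambda r_0^2).\tag{16}$$

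The last estimate uses $Z\Lambda r_0^2\ge Yn^{-o(1)}$. Both tolerances are $o(W)$.

**One atom serves each cluster.** The optimality condition for a code $x^*$ gives $\langle\mathbf Dx^*,s-\mathbf Dx^*\rangle\ge\lambda\|x^*\|_1\ge\lambda\|\mathbf Dx^*\|$. Hence $\|\mathbf Dx^*\|\le(\|s\|-\lambda)_+$. Columns of cluster $k$ have norm at most $1.06\lambda$ and direction $e_k+o(1)$. An atom $d$ with $|\langle d,e_k\rangle|\le0.8$ therefore has $|\langle d,s-\mathbf Dx^*\rangle|<\lambda$, and these columns do not use it.

Let $m_k$ count the atoms with $|\langle d,e_k\rangle|>0.8$. No atom is counted twice, since $2(0.8)^2>1.1$. So $\sum_km_k\le K$.

A code with at most $m_k\ge1$ nonzero entries has $\|x^*\|^2\ge\|\mathbf Dx^*\|^2/m_k$. Maximizing over $\|\mathbf Dx^*\|$ bounds the gain of a column by

$$\tfrac12(\|s\|-\lambda)_+^2\,\varrho(m_k),\qquad\varrho(t)=\frac t{t+2\mu},$$

which also holds for $m_k=0$. By (11), all hinge columns together gain $O(W/M)$. Thus

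$$\mathcal F(\mathbf D)\le W(\sigma-\lambda)^2\Big(\sum_k\varrho(m_k)+o(1)\Big),\qquad\mathcal F(\mathbf D^0)\ge W(\sigma-\lambda)^2\big(K\varrho(1)-o(1)\big).$$

If some $m_k=0$, concavity gives $\sum_k\varrho(m_k)\le K\varrho(1)-(2\varrho(1)-\varrho(2))$, which contradicts (16). So every $m_k=1$.

Let $d$ be the atom of cluster 1, with its sign chosen so that $\langle d,e\rangle>0$. This cluster gains exactly $f_1(d)/(2\|d\|^2+4\mu)$, and the gradient of this expression is $\nabla_d\mathcal F$. The other clusters gain no more than at $\mathbf D^0$. The function $(\sigma t-\lambda)_+^2/(t^2+2\mu)$ is strictly increasing where it is positive, so (16) forces $\langle d,e\rangle=1-o(1)$.

The radial derivative of each column's gain is nonnegative, and it is $\Omega(1)$ for each anchor. If $\|d\|<1$, the residual in (16) would therefore be $\Omega(W)$. Hence $\|d\|=1$. By (15) and (16),

$$2\mathcal B(d)+\Phi(d)\ge2\mathcal B(e)+\Phi(e)-Z\Lambda r_0^2,\tag{17}$$

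and the gradient of $2\mathcal B+\Phi$ along the sphere has norm at most $M^{O(1)}\omega$.

**The atom lies where the background is flat.** Let $\tilde x$ be $x$ with each $\xi_j$ replaced by $\tau+\xi_j=r_ja_j$. Then $\Phi$ is a function of $\tilde x$. We have

$$\sum_\pm(Ma+3\pm y_i)_-^2\ge\tfrac12y_i^2-18-2M^2a^2,\qquad\mathcal N_j(a,v)-\mathcal N_j(0,0)\le3V_1(1+a^2+\|v\|^2).$$

Summing over the levels and using $\Lambda_1\ge M^5\Lambda=M^7V_1$ gives

$$\Phi(d)-\Phi(e)\le Z\Lambda\big(19Mr_0^2-\tfrac14\|\tilde x\|^2\big).$$

With (14) and (17), this yields $\|x\|<r$ and $\|\tilde x\|\le9\sqrt M\,r_0$. By (10), $\|x-\tilde x\|=\sqrt J|\tau|\le\|x\|/2$. Hence $\|x\|\le18\sqrt M\,r_0<r^2/2$, and $\mathcal B$ is constant on the sphere near $d$.

Near $d$, the vector $\tilde x$ is a chart of the sphere whose inverse has derivative $O(M)$. By (12), $\|\nabla_{\tilde x}\Phi\|\le\zeta Zr_J$. In the variables $(a,y)$ this implies, for all $j$ and $i$,

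$$|\partial_{a_j}\phi_j|\le\zeta,\qquad\Big|\sum_{l\ge j(i)-1}A^{j(i)-l}\,\partial_{y_i}\phi_l\Big|\le\zeta.\tag{18}$$

**The variables lie in the box.** Let $\bar a=\max_j|a_j|$ and $\bar y=\|y\|_\infty$. The first inequality in (18) gives $2\Lambda_1\bar a\le5M^3\Lambda(1+\bar a+\bar y)$. Hence

$$\bar a\le\frac{5M^3\Lambda}{\Lambda_1}(1+\bar y)\le\frac{1+\bar y}{10M}.\tag{19}$$

Suppose $\bar y>4$. At a coordinate attaining $\bar y$, the walls contribute a derivative of modulus at least $2\Lambda(\bar y-3-M\bar a)\ge\Lambda\bar y/4$. The other terms in the second inequality of (18) total at most $4AV_1\bar y$. This is impossible, since $\Lambda=M^2V_1$. So $\bar y\le4$, every $(a_j,v_j)$ lies in $\mathfrak B$, and (19) gives $M\bar a\le\frac12$ and $\bar a=O(M^6|c|)\le\zeta/Q^2$.

**The variables encode the last key.** Put

$$\nu_i=2\Lambda\big(|y_i|-3-Ma_{j(i)}\big)_+\operatorname{sign}(y_i),\qquad\bar\nu=\max_i|\nu_i|.$$

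These numbers have the sign and support properties required in Lemma 4(a). The walls contribute $-\nu_i$ to $\partial_{y_i}\phi_{j(i)}$, and at most $M^2\bar\nu$ to $\partial_{a_j}\phi_j$.

By (13) and the first inequality in (18), $|2VP'|\le2\zeta+Q^2+M^2\bar\nu$ at every level. The derivative of the term $2VP$ with respect to $y_i$ is $2VP'\cdot2cy_i/M^2$. Its modulus is therefore at most $\zeta(1+\bar\nu/Q)/M$. Dropping $\mathrm{err}_l$, replacing $\cos(Qa_l)$ by 1, and replacing $\widetilde G_l$ by $G_l$ each change $\partial_{y_i}\phi_l$ by at most $\zeta$. The second inequality in (18) now gives

$$|A^{j(i)}\partial_iG-\nu_i|\le\zeta+2A\zeta\Big(3+\frac{1+\bar\nu/Q}M\Big).$$

Since $|A^{j(i)}\partial_iG|\le2AQ$, this first shows that $\bar\nu=O(Q)$, and then that the right-hand side is at most $8A\zeta$. By Lemma 4(a), $\operatorname{sign}(u_{1,B})=k_T$.

Agent 1 can thus read $k_T$ from the signs of $m$ coordinates of $d$ and announce it. The resulting protocol uses at most $n+m$ bits and $2R_0+1\le T-2$ alternating messages. It succeeds with probability at least $2/3$ on all shares of valid tables, which contradicts Lemma 2. ∎
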